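\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{An Elementary Proof of Dimension Independent\\ Generalization for DP-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Marinov and Zhang bounded the excess risk of DP-SGD on convex problems by
the trace of the Hessian in place of the dimension. Their analysis rests on the
convergence theory of Langevin algorithms in Wasserstein space. We give an
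elementary proof of their single-pass and multi-pass theorems. We drive the
comparator with the algorithm's own noise, so that the noise cancels from the
usual SGD calculation and is paid for by one Taylor expansion. The multi-pass
theorem is obtained as stated, without the smoothness of individual losses that
the original proof uses. The single-pass theorem is obtained with the same
constants, after corrections to its printed statement that we list.
\end{abstract}

\section{Introduction}

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be an i.i.d.\ sample from a distribution
$\cD$, and let $\ell(w,z)$ be a convex function of $w\in\R^d$. The population
risk and the empirical risk are
\[
F(w)=\E_{z\sim\cD}\,\ell(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).
\]
DP-SGD seeks a point of small population risk by taking stochastic gradient
steps, and protects the sample by adding Gaussian noise after each one. The
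textbook analysis follows the squared distance from the iterate $w_t$ to a fixed
comparator $w$. Every injection of noise increases this quantity in proportion
to $d$, which makes the resulting bound weak for large models.

\citet{ma2022} showed that $d$ can be replaced by $\tr(H)$, where $H$ is an
upper bound on $\nabla^2F$. When the trace is bounded, this gives excess risk
$\tilde O(n^{-1/2})$ at privacy level $\tilde O(n^{-1/4})$. Our aim is to show
that the textbook analysis already gives their results, after one change. We
replace $w$ by a random sequence $v_t$ that receives the same noise as $w_t$.
The recursion for $w_t-v_t$ then has no additive noise. The only cost is that
$\E F(v_t)$ exceeds $F(w)$, and the share of this excess due to noise is
controlled by $\tr(H)$.

\section{Related Work}

For general convex Lipschitz losses, the optimal private excess risk grows with
$\sqrt d$ \citep{bassily2019,feldman2020}. In unconstrained problems the
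dimension can be replaced by the rank of the data \citep{song2021}, or by the
decay of the gradients across subspaces \citep{li2022}. These conditions differ
from the trace condition, and we know of no other proof of the theorems of
\citet{ma2022}.

Their proof imports from \citet{freund2021}, who build on \citet{durmus2019}, an
inequality between entropy and Wasserstein distance along the
Ornstein--Uhlenbeck flow. It then uses the Gibbs variational formula and a
log-determinant estimate. The single-pass case also needs the suffix averaging
of \citet{shamir2013} and a R\'enyi divergence theorem of \citet{feldman2020}.
We use none of these. Beyond basic convex analysis, we import only the
composition theorem for differential privacy, which the original proof also
needs.

Several of our devices are borrowed. Analyzing a noisy method through an
auxiliary sequence is the perturbed iterate idea of \citet{mania2017}, used for
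private optimization by \citet{koloskova2023}. In a related spirit,
\citet{agarwal2017} treat privacy noise in online linear optimization as a
perturbation with a fixed law. Bounding the last iterate with a comparator that
drifts toward the iterates is due to \citet{zamani2023}, and was extended to
stochastic gradients by \citet{liu2023}; we add noise and weight decay to that
comparator. Our generalization argument combines the stability of nonexpansive
iterations \citep{hardt2016}, the use of monotonicity in \citet{bassily2020},
and the stability of strongly convex minimization
\citep{bousquet2002,shalev2010}. Privacy of the last iterate is an instance of
amplification by iteration \citep{feldman2018}. We prove it by steering one run
onto the other, as in the coupling of \citet{arnaudon2006} and the shifted
interpolation of \citet{bok2024}.

\section{Main Results}

Algorithm~\ref{alg} is the algorithm of \citet{ma2022}, written in terms of
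$a_t=1-\lambda_t\eta_t$. Both settings below have $a_1=0$, so that
$w_1\sim N(0,\beta_0I)$. All norms are Euclidean.

\begin{algorithm}[h]
\KwIn{step sizes $\eta_t$, weight decays $\lambda_t$, variance $\beta_0$}
Let $a_t=1-\lambda_t\eta_t$, draw independent
$\xi_t\sim N(0,\beta_0(1-a_t^2)I)$, and set $w_1=\xi_1$\;
\For{$t=1,\dots,T-1$}{
Choose a batch $\cM_t$ and let
$g_t=|\cM_t|^{-1}\sum_{i\in\cM_t}\nabla\ell(w_t,z_i)$\;
$w_{t+1}=a_{t+1}(w_t-\eta_{t+1}g_t)+\xi_{t+1}$\;
}
\caption{DP-SGD}\label{alg}
\end{algorithm}

\begin{definition}
Two datasets are neighbors if they differ in at most one position. An algorithm
$\mathcal A$ is $(\epsilon,\delta)$-DP if
$P(\mathcal A(S)\in E)\le e^\epsilon P(\mathcal A(S')\in E)+\delta$ for all
neighbors $S,S'$ and all measurable $E$.
\end{definition}

Throughout, $\epsilon,\eta_0>0$ and $0<\delta<1$, and the following assumptions
are in force.

\begin{assumption}
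For every $z$, the function $\ell(\cdot,z)$ is convex.
\end{assumption}
\begin{assumption}
For all $w$ and $z$, $\|\nabla\ell(w,z)\|\le G$ and $\nabla^2F(w)\preceq H$.
\end{assumption}

\subsection*{Single Pass Setting}

Here the batches are disjoint and are chosen independently of the data and the
noise. The algorithm reads as many i.i.d.\ examples as its batches require.

\begin{theorem}\label{thm:single}
Let $n/2<T\le n$, and take
\[
\eta_t=\eta=\frac{\eta_0}{2G\sqrt n},\quad
\lambda_t=\frac1{t\eta},\quad
\beta_0=\frac{(\epsilon+\ln(1/\delta))\eta_0^2}{2\epsilon^2n},\quad
|\cM_{t-1}|=\left\lceil\sqrt{\frac{T}{2(T-t+1)}}\right\rceil .
\]
If every $\ell(\cdot,z)$ is $L$-smooth and $\eta\le2/L$, then $w_T$ is
$(2\epsilon,\delta)$-DP. If $\epsilon\le\ln(1/\delta)$, then for every
$w\in\R^d$,
\[
\E F(w_T)\le F(w)+\frac{\ln(n)\,(G\|w\|^2+1.5\eta_0^2G)}{\eta_0\sqrt n}
+\frac{\eta_0^2\ln(1/\delta)\,\tr(H)}{\epsilon^2n}.
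\]
At most $2(T-1)$ examples are read, hence at most $n$ when
$T=\lfloor n/2\rfloor+1$.
\end{theorem}

The case $T=n$ is Theorem~1 of \citet{ma2022}, with the following corrections to
its printed statement.
\begin{itemize}
\item Three items are omitted from that statement but used in its proof. They
are the factor $\eta_0$ in $\eta$, the condition $\eta\le2/L$ (in the proof of
their Proposition~4), and the condition $\epsilon\le\ln(1/\delta)$. The last one
serves, there and here, only to simplify the term $\beta_0\tr(H)$.
\item We index the batches as their privacy proof does: a batch followed by $k$
injections of noise has size $\lceil\sqrt{T/(2k)}\rceil$. A literal reading of
their algorithm puts $k+1$ in place of $k$. This at most doubles $\mu^2$ in
Proposition~\ref{prop:dpsingle}, and our proof then gives $(4\epsilon,\delta)$-DP
with the same risk bound.
\item Their claim that $T=n$ needs at most $n$ examples fails for $n\ge7$ under
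either indexing, since two of the $n-1$ batches then have size at least $2$. The
choice $T=\lfloor n/2\rfloor+1$ restores it with no loss in privacy or risk.
\end{itemize}

\subsection*{Multi Pass Setting}

Here $\cM_t=\{i_t\}$, where the indices $i_t$ are independent and uniform on
$\{1,\dots,n\}$. The next result is Theorem~2 of \citet{ma2022}. Its first step
size is defined only when $\delta<2.5/n$, which we therefore assume.

\begin{theorem}\label{thm:multi}
Let $T=n^\alpha\epsilon^2\ge n$ with $1\le\alpha\le2$, and take
\[
\beta_0=\frac{\eta_0^2n}{T},\quad
\eta_t=\frac{\sqrt{\beta_0}}{G\sqrt{8t\ln(2.5t^2/(n\delta))}},\quad
\lambda_1=\frac1{\eta_1},\quad
\lambda_t=\frac1{\eta_t}-\frac1{\eta_{t-1}}\quad(t\ge2).
\]
Then $(w_1,\dots,w_T)$ is
$(3\epsilon\sqrt{\ln(2/\delta)}+3\epsilon^2,\delta)$-DP, and for every
$w\in\R^d$,
\[
\frac1T\sum_{t=1}^T\E F(w_t)\le F(w)+O\left(
\frac{G\|w\|^2\sqrt{\ln(T/\delta)}}{\eta_0\sqrt n}
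+\frac{\eta_0G}{\sqrt{n\ln(1/\delta)}}
+\frac{\eta_0^2\,\tr(H)}{\epsilon^2n^{\alpha-1}}\right),
\]
with an absolute implied constant.
\end{theorem}

The original proof also assumes, in its Lemma~5, that every loss is $L$-smooth
and that $\eta_1\le1/L$. We do not need this.

\subsection{Example: Ridge separable problems}

Let $\ell(w,(x,y))=\phi(w^\top x,y)$ with $\|x\|\le1$, and suppose that the
derivatives of $\phi$ in its first argument satisfy $|\phi'|\le\gamma_1$ and
$0\le\phi''\le\gamma_2$. Logistic regression is of this form. We may take
$G=\gamma_1$, $L=\gamma_2$ and $H=\gamma_2\E xx^\top$, so $\tr(H)\le\gamma_2$.
With $\eta_0=1$, $\epsilon=n^{-1/4}$ and $\alpha=2$, both theorems give excess
risk $\tilde O(n^{-1/2})$ in every dimension.

\section{Analysis of DP-SGD}

We state the intermediate results here and deduce the theorems from them. Their
proofs are in Section~\ref{sec:proofs}. Two facts about Gaussian noise are used.
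The first gives its cost in risk. If $\xi\sim N(0,sI)$ is independent of an
integrable random vector $y$, then taking expectations in
$F(y+\xi)\le F(y)+\ip{\nabla F(y)}{\xi}+\frac12\xi^\top H\xi$ yields
\begin{equation}\label{eq:taylor}
\E F(y+\xi)\le\E F(y)+\frac s2\,\tr(H).
\end{equation}
The second says that a small adaptive shift of the noise is hard to detect.

\begin{lemma}\label{lem:shift}
Let $\zeta_t\sim N(0,\sigma_t^2I)$, $1\le t\le m$, be independent. Let $h_t$ be a
measurable function of $\zeta_1,\dots,\zeta_{t-1}$, and suppose that
$\sum_t\|h_t\|^2/\sigma_t^2\le\mu^2$ always. Then for every $\rho>0$ and every
measurable set $E$ of sequences,
\[
P(\zeta+h\in E)\le e^{\rho}P(\zeta\in E)
+\exp\left(\frac\rho2-\frac{\rho^2}{2\mu^2}\right).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:multi}}

In this subsection the parameters are those of Theorem~\ref{thm:multi}. Write
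$\Lambda_t=\ln(2.5t^2/(n\delta))$. Then $8t\Lambda_t\eta_t^2G^2=\beta_0$, and
$a_t=\eta_t/\eta_{t-1}$ for $t\ge2$.

\begin{lemma}\label{lem:steps}
For $t\ge2$ we have $\Lambda_t\ge1$, $a_t^2\le1-1/t$ and
$a_{t+1}\ge\max(a_t,1/2)$. Moreover,
$\sum_{t=2}^{T+1}\eta_t\le9T\eta_T$.
\end{lemma}

\subsubsection*{Convergence Analysis}

\begin{proposition}\label{prop:conv}
For every $w\in\R^d$,
\[
\frac1T\sum_{t=1}^T\E F_S(w_t)\le F(w)+\frac{3\|w\|^2}{2T\eta_T}
+\frac{G^2}{2T}\sum_{t=2}^{T+1}\eta_t+\frac{\beta_0}2\tr(H).
\]
\end{proposition}

\subsubsection*{Generalization Analysis}

Since $w_1$ is independent of $S$, we have $\E F(w_1)=\E F_S(w_1)$. The later
iterates satisfy the following.

\begin{proposition}\label{prop:gen}
For $t\ge2$,
\[
\E[F(w_t)-F_S(w_t)]\le\left(\frac12+\frac{8t}n\right)\eta_tG^2
+\frac{\beta_0}8\tr(H).
\]
\end{proposition}

\subsubsection*{DP Analysis}

\begin{proposition}\label{prop:dpmulti}
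The sequence $(w_1,\dots,w_T)$ is
$\big(\sqrt{8T\ln(2/\delta)}/n+2T/n^2,\ \delta\big)$-DP.
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:multi}}

Privacy follows from Proposition~\ref{prop:dpmulti} and $T\le n^2\epsilon^2$.
Propositions~\ref{prop:conv} and~\ref{prop:gen}, together with $T\ge n$ and
Lemma~\ref{lem:steps}, give
\[
\frac1T\sum_{t=1}^T\E F(w_t)-F(w)
\le\frac{3\|w\|^2}{2T\eta_T}+\frac{81G^2T\eta_T}n+\beta_0\tr(H).
\]
Now substitute $T\eta_T=\eta_0\sqrt n/(G\sqrt{8\Lambda_T})$ and
$\beta_0=\eta_0^2/(\epsilon^2n^{\alpha-1})$, and use
$\ln(1/\delta)\le\Lambda_T\le3\ln(T/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

In this subsection the parameters are those of Theorem~\ref{thm:single}, so
$a_t=(t-1)/t$.

\subsubsection*{Convergence and Generalization Analysis}

\begin{proposition}\label{prop:last}
For every $w\in\R^d$,
\[
\E F(w_T)\le F(w)+\frac{\|w\|^2}{2\eta(T+1)}
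+\left(1+\frac{\ln T}2\right)\eta G^2+\beta_0\tr(H).
\]
\end{proposition}

No logarithm multiplies $\|w\|^2$ here. This is what leaves room to halve $T$.

\subsubsection*{DP Analysis}

\begin{proposition}\label{prop:dpsingle}
Suppose that every $\ell(\cdot,z)$ is $L$-smooth and $\eta\le2/L$. Let
$\mu^2=4\eta^2G^2/\beta_0$. Then $w_T$ is
$\big(\rho,\exp(\rho/2-\rho^2/(2\mu^2))\big)$-DP for every $\rho>0$.
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:single}}

We have $\mu^2=2\epsilon^2/(\epsilon+\ln(1/\delta))$, so
Proposition~\ref{prop:dpsingle} with $\rho=2\epsilon$ gives exactly
$(2\epsilon,\delta)$-DP. Proposition~\ref{prop:last} bounds the excess risk by
\[
\frac n{T+1}\cdot\frac{G\|w\|^2}{\eta_0\sqrt n}
+\left(\frac12+\frac{\ln n}4\right)\frac{\eta_0G}{\sqrt n}+\beta_0\tr(H).
\]
Here $n/(T+1)\le2(n-1)/(n+1)\le\ln n$. The first inequality is an equality for
$n=2$, and follows from $T+1\ge(n+3)/2$ for $n\ge3$. Also
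$\frac12+\frac14\ln n\le1.5\ln n$, and
$\beta_0\le\eta_0^2\ln(1/\delta)/(\epsilon^2n)$ when $\epsilon\le\ln(1/\delta)$.
This proves the risk bound. Finally,
$\lceil\sqrt{T/(2k)}\rceil=1+\#\{j\ge1:2kj^2\le T-1\}$. Summing over
$1\le k\le T-1$, the number of examples is at most
$(T-1)\big(1+\sum_{j\ge1}1/(2j^2)\big)\le2(T-1)$. \qed

\section{Proofs of Technical Lemmas and Propositions}\label{sec:proofs}

\subsection{Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
We have $\Lambda_t=\Lambda_1+2\ln t$ with $\Lambda_1>0$. So for $t\ge2$,
$\Lambda_t>\ln4>1$ and $a_t^2=(t-1)\Lambda_{t-1}/(t\Lambda_t)\le1-1/t$. Both $t$
and $\Lambda_t$ are positive and concave in $t$, so $\ln\eta_t$ is convex and
$a_t$ is nondecreasing. Since $\Lambda_3\le2\Lambda_2$, we have $a_3^2\ge1/3$.
For $2\le t\le T$ we have
$\Lambda_T/\Lambda_t\le1+2\ln(T/t)\le4\sqrt{T/t}$, and hence
$\eta_t\le2\eta_T(T/t)^{3/4}$. These terms sum to at most $8T\eta_T$, and
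$\eta_{T+1}\le\eta_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Draw one more index $i_T$, so that $g_T$ is defined. Let
\[
v_1=w+\xi_1,\qquad v_{t+1}=a_{t+1}v_t+(1-a_{t+1})w+\xi_{t+1}.
\]
By induction $v_t\sim N(w,\beta_0I)$, and $v_t$ is independent of $S$. So
\eqref{eq:taylor} gives $\E F_S(v_t)=\E F(v_t)\le F(w)+\frac{\beta_0}2\tr(H)$.
Put $x_t=w_t-v_t$. Since $i_t$ is independent of $(S,w_t,v_t)$, convexity gives
$\E[F_S(w_t)-F_S(v_t)]\le\E\ip{g_t}{x_t}$. It remains to bound
$\sum_t\ip{g_t}{x_t}$.

The noise cancels in $x_t$:
\[
x_1=-w,\qquad x_{t+1}=a_{t+1}(x_t-\eta_{t+1}g_t)-(1-a_{t+1})w .
\]
Let $r_t=\|x_t-\eta_{t+1}g_t\|^2$. Expanding the square,
\[
2\ip{g_t}{x_t}\le\frac{\|x_t\|^2-r_t}{\eta_{t+1}}+\eta_{t+1}G^2 .
\]
For $t\ge2$, convexity of the squared norm and Lemma~\ref{lem:steps} give
\[
\frac{\|x_t\|^2}{\eta_{t+1}}
\le\frac{a_tr_{t-1}+\lambda_t\eta_t\|w\|^2}{a_{t+1}\eta_t}
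\le\frac{r_{t-1}}{\eta_t}+2\lambda_t\|w\|^2 .
\]
On summing, the terms $r_t$ telescope and leave
\[
2\sum_{t=1}^T\ip{g_t}{x_t}
\le\Big(\frac1{\eta_2}+2\sum_{t=2}^T\lambda_t\Big)\|w\|^2
+G^2\sum_{t=2}^{T+1}\eta_t
\le\frac{3\|w\|^2}{\eta_T}+G^2\sum_{t=2}^{T+1}\eta_t .\qedhere
\]
\end{proof}

\subsubsection{Last iterate convergence}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
We use the same comparator, but also move it a little toward the iterate at each
step. For $1\le t<T$, write $k=T-t$ and let
\[
v_1=w+\xi_1,\qquad
v_{t+1}=\frac t{t+1}\cdot\frac{kv_t+w_t}{k+1}+\frac w{t+1}+\xi_{t+1}.
\]
Put $x_t=w_t-v_t$ and
\[
c_t=\E F(v_t)-F(w),\qquad \Gamma_t=\E[F(w_t)-F(v_t)],\qquad D_t=\E\|x_t\|^2 .
\]
The coordinates of $\xi_{t+1}$ have variance at most $2\beta_0/(t+1)$. So
\eqref{eq:taylor} and convexity give
\begin{equation}\label{eq:value}
(t+1)c_{t+1}\le tc_t+\frac{t\,\Gamma_t}{k+1}+\beta_0\tr(H).
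\end{equation}
Again the noise cancels:
$(t+1)x_{t+1}=t\big(\frac k{k+1}x_t-\eta g_t\big)-w$. Apply the Cauchy--Schwarz
inequality $\|p+q\|^2/(A+B)\le\|p\|^2/A+\|q\|^2/B$ with $A=tk$ and $B=T+1$, for
which $A+B=(t+1)(k+1)$. We obtain
\begin{align}
\frac{(t+1)D_{t+1}}{k+1}
&\le\frac tk\,\E\Big\|\frac k{k+1}x_t-\eta g_t\Big\|^2+\frac{\|w\|^2}{T+1}
\nonumber\\
&\le\frac{tD_t}{k+2}-\frac{2\eta t\,\Gamma_t}{k+1}+\frac{t\eta^2G^2}k
+\frac{\|w\|^2}{T+1}.\label{eq:dist}
\end{align}
The second line uses $k(k+2)\le(k+1)^2$ and $\E\ip{g_t}{x_t}\ge\Gamma_t$. The
latter holds by convexity, because the examples in $\cM_t$ are independent of
$(w_t,v_t)$.

Divide \eqref{eq:dist} by $2\eta$ and add \eqref{eq:value}. The terms $\Gamma_t$
cancel, so $\Psi_t=tc_t+tD_t/(2\eta(T-t+2))$ satisfies
\[
\Psi_{t+1}\le\Psi_t+C+\frac{\eta G^2}2\cdot\frac t{T-t},
\qquad\text{where}\quad C=\frac{\|w\|^2}{2\eta(T+1)}+\beta_0\tr(H).
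\]
We have $\Psi_1\le C$ by \eqref{eq:taylor}, and
$\sum_{t<T}t/(T-t)=T\sum_{j=2}^T1/j\le T\ln T$. Hence
\[
c_T+\frac{D_T}{4\eta}=\frac{\Psi_T}T\le C+\frac{\eta G^2\ln T}2 .
\]
To finish, note that $\E F(w_T)-F(w)=c_T+\Gamma_T$ and
$\Gamma_T\le G\,\E\|x_T\|\le D_T/(4\eta)+\eta G^2$.
\end{proof}

\subsection{Generalization}

Let $y=y(S)$ be an integrable function of the data, the indices and the noise.
Call $y$ \emph{$\gamma$-stable} if $\E\|y(S)-y(S')\|\le\gamma$ for all fixed
neighbors $S,S'$, where the two runs share their indices and noise. Let
$S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Since $y(S^{(i)})$
has the law of $y(S)$ and is independent of $z_i$, a $\gamma$-stable $y$
satisfies
\begin{equation}\label{eq:stab}
\E[F(y)-F_S(y)]
=\frac1n\sum_{i=1}^n\E\big[\ell(y(S^{(i)}),z_i)-\ell(y(S),z_i)\big]\le G\gamma .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
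\emph{Step 1: a stable sequence.} Run the algorithm with proximal steps in place
of gradient steps:
\[
y_1=\xi_1,\qquad y_{t+1}=a_{t+1}\bar y_t+\xi_{t+1},\qquad
\bar y_t=\arg\min_y\Big\{\ell(y,z_{i_t})+\frac{\|y-y_t\|^2}{2\eta_{t+1}}\Big\}.
\]
The proximal map $y_t\mapsto\bar y_t$ is nonexpansive and moves each point by at
most $\eta_{t+1}G$. Runs on neighboring datasets use different maps with
probability at most $1/n$ at each step. So their expected distance $\gamma_t$
satisfies $\gamma_1=0$ and
$\gamma_{t+1}\le a_{t+1}(\gamma_t+2\eta_{t+1}G/n)$. This gives
$\gamma_{t+1}/\eta_{t+1}\le\gamma_t/\eta_t+2G/n$, so $y_t$ is
$(2Gt\eta_t/n)$-stable.

(Under the extra smoothness assumed in the original proof, gradient steps are
nonexpansive too. Step~1 then applies to $w_t$ itself, and \eqref{eq:stab} ends
the proof. Steps~2 and~3 serve only to remove that assumption.)

\emph{Step 2: $w_t$ stays near $y_t$.} Let
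$\bar g_t=\nabla\ell(\bar y_t,z_{i_t})$, so that
$\bar y_t=y_t-\eta_{t+1}\bar g_t$. Monotonicity of the gradient gives
$\ip{g_t-\bar g_t}{w_t-y_t+\eta_{t+1}\bar g_t}\ge0$, and therefore
\[
\|w_t-y_t-\eta_{t+1}(g_t-\bar g_t)\|^2
\le\|w_t-y_t\|^2+\eta_{t+1}^2\big(\|g_t\|^2-\|\bar g_t\|^2\big).
\]
The left side equals $\|w_{t+1}-y_{t+1}\|^2/a_{t+1}^2$. Thus
$\|w_t-y_t\|^2/\eta_t^2$ grows by at most $G^2$ per step, and for $t\ge2$,
\begin{equation}\label{eq:near}
\|w_t-y_t\|^2\le t\eta_t^2G^2\le\beta_0/8 .
\end{equation}

\emph{Step 3: the worst point near $y_t$ is also stable.} Let
$K=2\,\tr(H)+1/(t\eta_t)$, and let $\hat y$ maximize
\[
J(y)=F(y)-F_S(y)-\frac K2\|y-y_t\|^2 .
\]
This function is $(K/2)$-strongly concave, because $F_S$ is convex and
$\nabla^2F\preceq\tr(H)I$. Passing to a neighbor $S'$ changes $\nabla J$ by at
most $2G/n+K\|y_t(S)-y_t(S')\|$ at every point, so it moves $\hat y$ by at most
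$2/K$ times this amount. By Step~1 and $1/K\le t\eta_t$, the point $\hat y$ is
$(8Gt\eta_t/n)$-stable. Now $J(w_t)\le J(\hat y)\le F(\hat y)-F_S(\hat y)$, so
\eqref{eq:stab} and \eqref{eq:near} give
\[
\E[F(w_t)-F_S(w_t)]\le\frac{8G^2t\eta_t}n+\frac K2\,t\eta_t^2G^2
\le\frac{8G^2t\eta_t}n+\frac{\beta_0}8\tr(H)+\frac{\eta_tG^2}2 .\qedhere
\]
\end{proof}

\subsection{Differential Privacy}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
This is the standard Gaussian change of measure. Put
$M=\sum_t\ip{h_t}{\zeta_t}/\sigma_t^2$ and $Q=\sum_t\|h_t\|^2/\sigma_t^2$. The
map $\zeta\mapsto\zeta+h$ translates each block by a function of the earlier
ones, so it preserves Lebesgue measure. The Gaussian density at $\zeta+h$ is
$e^{-M-Q/2}$ times the density at $\zeta$. Hence
\[
P(\zeta\in E)=\E\big[e^{-M-Q/2}\,\mathbf 1\{\zeta+h\in E\}\big]
\ge e^{-\rho}\big[P(\zeta+h\in E)-P(M>\rho-\mu^2/2)\big].
\]
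Integrating out $\zeta_m,\dots,\zeta_1$ in turn gives $\E e^{sM-s^2Q/2}=1$, so
$\E e^{sM}\le e^{s^2\mu^2/2}$. Markov's inequality with $s=\rho/\mu^2$ yields
$P(M>\rho-\mu^2/2)\le\exp(\rho/2-\rho^2/(2\mu^2))$.
\end{proof}

We use the following form of the composition theorem, which is implied by
Theorem~3.5 of the arXiv version of \citet{kairouz2015}. \emph{Consider an
adaptive sequence of $m$ mechanisms, the $t$-th of which is
$(\epsilon_0,\delta_t)$-DP for every value of the earlier outputs. For each
$\delta'\in(0,1)$, the sequence of all outputs is
$\big(\epsilon_0\sqrt{2m\ln(1/\delta')}+m\epsilon_0^2/2,\
\delta'+\sum_t\delta_t\big)$-DP.}

\begin{proof}[Proof of Proposition~\ref{prop:dpmulti}]
The iterate $w_1$ does not depend on the data. Fix $t\ge2$ and the earlier
iterates, and let $P_z$ be the law of $w_t$ when the sampled example is $z$.
These laws are Gaussian. Their means differ by at most $2\eta_tG$, and their
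common variance is at least $\beta_0/t=8\Lambda_t\eta_t^2G^2$ by
Lemma~\ref{lem:steps}. Lemma~\ref{lem:shift} with $m=\rho=1$ and
$\mu^2=1/(2\Lambda_t)$ gives, for all $z,z',E$,
\[
P_z(E)\le eP_{z'}(E)+e^{1/2-\Lambda_t}\le eP_{z'}(E)+n\delta_t,
\qquad\text{where}\quad\delta_t=\frac{2\delta}{3t^2}.
\]
Next comes the usual subsampling argument \citep[see][]{balle2018}. Let $S'$ be
obtained from $S$ by changing $z$ to $z'$, and let $P,P'$ be the two laws of
$w_t$. Let $p$ be the least value of $P_u(E)$ over the examples $u$ in $S'$. Then
$p\le P'(E)$, and
\[
P(E)-P'(E)=\frac{P_z(E)-P_{z'}(E)}n\le\frac{(e-1)p}n+\delta_t
\le\frac2nP'(E)+\delta_t .
\]
So step $t$ is $(2/n,\delta_t)$-DP. Since $\sum_{t\ge2}\delta_t\le\delta/2$,
composition with $\delta'=\delta/2$ completes the proof.
\end{proof}

\subsection{Differential Privacy of the Last Iterate}

\begin{proof}[Proof of Proposition~\ref{prop:dpsingle}]
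Fix neighbors $S,S'$ and condition on the batches. We may assume that the
changed example lies in some batch $\cM_{\tau-1}$, with $2\le\tau\le T$. On $S$,
the rescaled iterates $W_t=tw_t$ satisfy
\[
W_1=\zeta_1,\qquad W_t=\Phi_t(W_{t-1})+\zeta_t,\qquad
\zeta_t=t\xi_t\sim N(0,\sigma_t^2I),\quad\sigma_t^2=(2t-1)\beta_0,
\]
where $\Phi_t$ is the map $(t-1)w_{t-1}\mapsto(t-1)(w_{t-1}-\eta g_{t-1})$. This
map is nonexpansive, being a rescaled gradient step of size at most $2/L$ on a
convex $L$-smooth function. The corresponding maps $\Phi_t'$ for $S'$ equal
$\Phi_t$ when $t\ne\tau$, while $\Phi_\tau$ and $\Phi_\tau'$ differ at every
point by at most $\Delta=2(\tau-1)\eta G/|\cM_{\tau-1}|$.

We shift the noise of the run on $S'$ so that it ends at $W_T$. Let
$V_t=\sum_{s=t}^T\sigma_s^2=\beta_0(T^2-(t-1)^2)$. Set $h_1=0$, $Y_1=\zeta_1$,
and for $t\ge2$,
\[
b_t=\Phi_t(W_{t-1})-\Phi_t'(Y_{t-1}),\qquad
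h_t=\frac{\sigma_t^2}{V_t}\,b_t,\qquad
Y_t=\Phi_t'(Y_{t-1})+\zeta_t+h_t .
\]
Then $W_t-Y_t=(V_{t+1}/V_t)\,b_t$, so $Y_T=W_T$ because $V_{T+1}=0$. Moreover
$b_t=0$ for $t<\tau$, and $\|b_\tau\|\le\Delta$. From time $\tau$ on,
$\|b_t\|/V_t$ is nonincreasing, by nonexpansiveness. Using
$|\cM_{\tau-1}|^2\ge T/(2(T-\tau+1))$, we get
\[
\sum_t\frac{\|h_t\|^2}{\sigma_t^2}\le\frac{\Delta^2}{V_\tau}
\le\frac{4\eta^2G^2}{\beta_0}\cdot\frac{2(\tau-1)^2}{T(T+\tau-1)}\le\mu^2 .
\]
Thus the output on $S$ with noise $\zeta$ equals the output on $S'$ with noise
$\zeta+h$, and $h_t$ depends only on $\zeta_1,\dots,\zeta_{t-1}$. Apply
Lemma~\ref{lem:shift}, taking for $E$ the noise sequences that send the run on
$S'$ into a given set of outputs.
\end{proof}

\section{Conclusion}

The dimension independent bounds of \citet{ma2022} follow from the ordinary
analysis of SGD once the comparator shares the algorithm's noise. The cost of
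that noise is the Taylor bound \eqref{eq:taylor}, so neither entropy nor optimal
transport is needed. The cancellation relies on the absence of a projection
step, and the argument does not settle the constrained case that they left open.

\end{document}
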